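\documentclass[10pt, a4paper]{article}

\usepackage[a4paper, total={16cm, 25cm}]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\avg}[1]{\langle #1 \rangle}
\newcommand{\TT}{\mathcal{T}}

\begin{document}

\LARGE

\noindent \textbf{Estimation of the Quantile Tracking Error in Dynamically Varying Data Streams without Ground Truth}

\normalsize
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Methods that track quantiles of a data stream are judged by their mean squared error (MSE) against the true quantiles, which are unknown for real data. We determine how well this error can be estimated from the stream alone. We assume independent samples whose distribution function changes by at most a known $\Delta$ per step. The quantile is bounded, and near it the density is bounded above and below and is $\alpha$-H\"older in value and time, $0\le\alpha\le1$. A well tuned tracker then has MSE of order $\Delta^{2/3}$.

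Let the stream length $N$ be at most polynomial in $1/\Delta$, and let $m=N\Delta^{2/3}$ be large. For \emph{every} such tracker, we prove that the minimax error in estimating its MSE has the exact order
\[
\Delta^{2/3}\left(m^{-2/5}+\Delta^{\alpha/3}(\log m)^{-2(1+\alpha)/3}\right).
\]
Thus, for small $\Delta$, the accuracy $\eta\Delta^{2/3}$ takes $m=\exp(\Theta(\eta^{-3/2}))$ if $\alpha=0$, but only $m=\Theta(\eta^{-5/2})$ if $\alpha>0$. The optimal estimator treats the tracker as a black box and uses analytic continuation across window lengths. For the error on the probability scale, a polynomial rate holds with no assumption on the density.
\end{abstract}

\section{Introduction}

Many algorithms maintain running estimates of the quantiles of a data stream \cite{tierney, frugal, hyr, condq}. We call them \emph{trackers}. Hammer, Yazidi and Rue \cite{hyr} compare trackers by the root mean squared distance to the true, time varying quantiles. They remark that a systematic comparison on real data would be of interest, but that the ground truth is missing, and they use synthetic streams instead. The same obstacle meets a user who wants to know how well a tracker is doing. This paper is about what can be learned in spite of it.

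Three things make the problem hard:
\begin{itemize}
\item[1.] No accurate reference is available. A smoother that sees the whole stream has a worst case error of the same order as a good tracker.
\item[2.] The tracker depends on the past samples in an arbitrary way, so its error is correlated with that of a reference computed from the same samples.
\item[3.] A quantile is a nonlinear functional of the distribution, and each distribution is sampled only once. The resulting bias does not average out along the stream.
\end{itemize}

The closest earlier work is that of Hammer, Yazidi, Riegler and Rue \cite{oracle}. They estimate the tracking MSE by smoothing the coverage errors and converting them to the scale of the data through a first order Taylor approximation. The procedure is supported by experiments, and its error is not bounded. Theoretical work concerns how small a tracker can make its error \cite{belitser, liang}, or its long run coverage \cite{ding}, rather than how the error can be measured. The pinball loss can be computed without ground truth \cite{gneiting}, but it reveals only differences between trackers, and it weights their errors by the unknown density. We know of no earlier upper or lower bound for estimating the tracking MSE.

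Our tools come from the estimation of functionals. The rate $m^{-2/5}$ is the classical one for quadratic functionals of a Lipschitz signal \cite{bickel, donoho}, and we prove its lower bound with the usual random bumps \cite{ingster}. For nonsmooth functionals, Lepski, Nemirovski and Spokoiny \cite{lns} introduced unbiased estimation of a trigonometric approximation, together with lower bounds from priors with matching moments; see also \cite{cailow}. We use both ideas. For the $L_1$ norm over H\"older balls, the bounds in \cite{lns} differ by a power of the logarithm. The exact power was found in \cite{hjm} for Besov balls with a finite integrability index. These estimators use a single window length, and that is not enough for the rate below. We pass from a long window to a single time point by analytic continuation. Complex analysis has played a related role in population recovery \cite{moitra, psw}.

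We give upper and lower bounds that match up to constants, under the assumptions of Section \ref{sec:main} and for streams of length polynomial in $1/\Delta$. The upper bound holds for all trackers. The lower bound holds separately for each tracker with worst case MSE of order $\Delta^{2/3}$, even if its code is known. If the density is only known to be bounded above and below, the necessary stream length is exponential in a power of the required precision. Any H\"older continuity makes it polynomial, down to a precision close to $\Delta^{\alpha/3}$. Measuring the error on the probability scale also makes it polynomial.

\section{Estimation of the tracking error}
\label{sec:main}

Let $X_1,\ldots,X_N$ be independent, with distribution functions $F_1,\ldots,F_N$. Fix $q\in(0,1)$, $\alpha\in[0,1]$ and $B\ge 8/\min(q,1-q)$. The class $\mathcal{C}_\alpha(\Delta)$ consists of the streams that satisfy the following conditions.
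\begin{itemize}
\item[(C1)] $\sup_x|F_{n+1}(x)-F_n(x)|\le\Delta$ for all $n$.
\item[(C2)] There is $Q_n\in[-B,B]$ with $F_n(Q_n)=q$. On $I_n=[Q_n-1/B,\,Q_n+1/B]$, $F_n$ has a density $f_n$ with values in $[1/B,B]$.
\item[(C3)] $|f_n(x)-f_{n'}(x')|\le B\,(|x-x'|+\Delta|n-n'|)^\alpha$ for $x\in I_n$ and $x'\in I_{n'}$.
\end{itemize}
For $\alpha=0$, (C3) adds nothing to (C2). The tails are unrestricted, so extreme outliers are allowed.

A \emph{tracker} outputs estimates $a_n$ of $Q_n$, where $a_n$ is a function of $X_1,\ldots,X_{n-1}$ and of an independent random seed. We write $\avg{x}=N^{-1}\sum_{n=1}^N x_n$ for time averages. The quantity to be estimated is the realized error
\[
M=\avg{(a-Q)^2}.
\]
An \emph{evaluator} is a statistic $\widehat M$ computed from the samples and the outputs of the tracker. It may depend on $q$, $\alpha$, $B$ and $\Delta$. Throughout,
\[
\delta=\Delta^{1/3},\qquad m=N\delta^2,\qquad \rho=m^{-2/5}+\delta^{\alpha}(\log m)^{-2(1+\alpha)/3}.
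\]
A window of $\delta^{-2}$ samples balances noise against drift and gives an error of order $\delta$. The stream contains $m$ such windows.

\subsection{An evaluator based on analytic continuation}
\label{sec:est}

Let $\gamma>0$ and $C_1$ be constants, fixed in Appendix \ref{app:upper}, and put
\[
L=\gamma\log m,\quad \varepsilon=\delta L^{-2/3},\quad w=\delta e^{L},\quad W=2B^2w,\quad J=\lceil C_1L\rceil,\quad b=\lceil\delta^{-2}m^{-1/5}\rceil.
\]
Let $h$ be the smallest power of two with $h\ge\delta^{-2}L^{1/3}$. The purpose of these choices is that
\begin{equation}
\label{eq:balance}
\Delta h/\varepsilon\le2L,\qquad 1/(\varepsilon^2h)\le L.
\end{equation}

\emph{Pilot.} Cut the stream into groups of $h$ samples. Let $P_n$ be the sample $q$-quantile of the group before the one containing $n$, clipped to $[-B,B]$. In the first group, use that group itself. For $h<n\le N-4h$ we construct nearly unbiased estimates $Y_{n,p}$ of $(Q_n-P_n)^p$, $p=1,2$. Apart from $P_n$, they use only samples that the tracker has not yet seen. We now drop the index $n$.

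\emph{Weights.} Let $y_j(x)=\ind\{X_{n+j}\le x\}-q$, and let $\bar y_r$ be the mean of $y_0,y_2,\ldots,y_{2r-2}$. For complex $z$, define weights $v_j(z)$ by
\begin{equation}
\label{eq:weights}
\sum_jv_j(z)\,y_j=\bar y_h+\sum_{k=1}^{\log_2h}z^k\left(\bar y_{h/2^k}-\bar y_{h/2^{k-1}}\right).
\end{equation}
At $z=0$ this is a long average, with little noise. At $z=1$ it is $y_0$, which is unaffected by drift. For a power series $\varphi(z)=\sum_k\varphi_kz^k$, put $\TT\varphi=\sum_{k\le J}\varphi_k$. The operator $\TT$ extrapolates from small $z$ to $z=1$.

\emph{Smoothed indicator.} Fix a real, even $C^\infty$ function $\chi$ that is supported in $[-1,1]$ and equals one near zero. The function
\[
\Psi(u)=\frac12-\frac1\pi\int_0^1\chi(t)\sin(tu/\varepsilon)\,\frac{dt}{t}
\]
approximates $\ind\{u<0\}$ at resolution $\varepsilon$. We replace the exponentials in the sine by the products $\Pi(\omega)=\prod_j(1+i\omega v_j(z)y_j(x))$, and set
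\begin{align*}
\widehat\Psi(z,x)&=\frac12-\frac1{2\pi i}\int_0^1\chi(t)\left(\Pi(t/\varepsilon)-\Pi(-t/\varepsilon)\right)\frac{dt}{t},\\
\widehat\Lambda_p(z)&=(-W)^p+\int_{P-W}^{P+W}p\,(x-P)^{p-1}\,\widehat\Psi(z,x)\,dx.
\end{align*}
If $\widehat\Psi$ were $\ind\{x<Q\}$ and $|Q-P|\le W$, then $\widehat\Lambda_p$ would equal $(Q-P)^p$.

\emph{Correction.} The linear and quadratic parts of the extrapolation error are estimated separately. Let $y'$ be the mean of $y_2,y_4,\ldots,y_{2b}$ and $y''$ the mean of $y_{2b+2},y_{2b+4},\ldots,y_{4b}$. Put
\begin{align*}
D_1(x)&=y_0(x),& D_2(x)&=y_0(x)y'(x)+y_0(x)y''(x)-y'(x)y''(x),\\
\widehat U_1(z)&=\sum_jv_j(z)y_j(P),& \widehat U_2(z)&=\sum_{j\ne j'}v_j(z)v_{j'}(z)y_j(P)y_{j'}(P).
\end{align*}
Let $\hat f$ be $(2wh)^{-1}$ times the number of odd $j\in(0,2h)$ with $|X_{n+j}-P|\le w$. Clip $\hat f$ to $[1/(2B),2B]$ and let $S$ be the reciprocal. Define
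\begin{equation}
\label{eq:Y}
Y_p=\TT\widehat\Lambda_p+(-S)^p\left(D_p(P)-\TT\widehat U_p\right),\qquad p=1,2.
\end{equation}
These numbers are real. For $n\le h$ and $n>N-4h$, put $Y_{n,1}=Y_{n,2}=0$.

\emph{Output.} Let
\[
\widetilde M=\avg{(a-P)^2-2(a-P)Y_1+Y_2}.
\]
The evaluator $\widehat M$ is the point nearest to $\widetilde M$ in the interval $\{\mu\ge0:|\sqrt\mu-\avg{(a-P)^2}^{1/2}|\le w\}$.

\subsection{Accuracy and optimality}

\begin{theorem}
\label{thm:upper}
Let $A\ge1$. There are constants $\gamma$, $C_1$, $m_0$ and $C$, depending only on $\alpha$, $A$ and $B$, such that the following holds if $m\ge m_0$ and $N\le\Delta^{-A}$. For every stream in $\mathcal C_\alpha(\Delta)$ and every tracker,
\[
E|\widehat M-M|\le C\rho\,\delta\sqrt{EM+\delta^2}.
\]
\end{theorem}

Let $\mathcal C^0_\alpha(\Delta)$ consist of the streams in $\mathcal C_\alpha(\Delta)$ with $|Q_1|\le\delta$, so that a tracker started at zero needs no burn-in. Call a tracker \emph{$r$-accurate} if $EM\le r^2\delta^2$ on all of these streams. An example is given in Section \ref{sec:examples}. For a fixed tracker, define
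\[
\mathcal R=\inf_{\widehat M}\ \sup_{\mathcal C^0_\alpha(\Delta)}E|\widehat M-M|,
\]
where the evaluator may be designed for this tracker.

\begin{theorem}
\label{thm:lower}
For each $r>0$ there are positive constants $c$, $\Delta_0$ and $m_0$, depending only on $q$ and $r$, such that the following holds if $\Delta\le\Delta_0$ and $m_0\le m\le e^{1/\Delta}$. For every $r$-accurate tracker,
\[
\mathcal R\ge c\rho\,\delta^2.
\]
\end{theorem}

\noindent Combining the two theorems and solving for $m$ gives the main result.

\begin{corollary}
\label{cor}
If $m$ exceeds a constant and $N\le\Delta^{-A}$, then $\mathcal R\asymp\rho\,\delta^2$ for every $r$-accurate tracker. In this range, for small $\eta>0$ and $\Delta$ sufficiently small in terms of $\eta$:
\begin{itemize}
\item If $\alpha=0$, then $\mathcal R\le\eta\delta^2$ requires $m\ge\exp(c\eta^{-3/2})$, and it holds when $m\ge\exp(C\eta^{-3/2})$.
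\item If $0<\alpha\le1$, then $\mathcal R\le\eta\delta^2$ requires $m\ge c\eta^{-5/2}$, and it holds when $m\ge C\eta^{-5/2}$.
\end{itemize}
The constants depend only on $q$, $\alpha$, $A$, $B$ and $r$.
\end{corollary}

The exponential cost comes from measuring the error in the units of the data. Consider instead the error on the probability scale,
\[
M^*=\frac1N\sum_{n=1}^N\left(F_n(a_n)-q\right)^2.
\]

\begin{theorem}
\label{thm:rank}
Let $\Delta\le1$ and $m\ge10$. There is an evaluator such that, for every stream satisfying (C1) and every tracker,
\[
E|\widehat M^*-M^*|\le C\left(m^{-2/5}+\delta^4\right)\delta\sqrt{EM^*+\delta^2},
\]
where $C$ is an absolute constant. For small $\Delta$ and large $m$, no evaluator satisfies this bound with a factor of smaller order than $m^{-2/5}+\delta^4$.
\end{theorem}

\noindent The theorems are proved in Appendices \ref{app:upper} to \ref{app:rank}. We add three remarks.\\[1mm]
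\textit{Remark 1}: Suppose that $K$ quantiles are tracked, and that (C2) and (C3) hold at each level with the same $B$. Evaluate each level separately. By Jensen's inequality, Theorems \ref{thm:upper} and \ref{thm:rank} then give the same upper bounds for the MSE averaged over the levels, with constants that do not depend on $K$. The levels may interact in any way, for instance to keep the estimates ordered as in \cite{hyr}.\\[1mm]
\textit{Remark 2}: The numbers $P_n$, $Y_{n,1}$ and $Y_{n,2}$ do not depend on the tracker. They can be computed once for a data set and then serve as a substitute for the ground truth.\\[1mm]
\textit{Remark 3}: The exponent of $\log m$ can be read from \eqref{eq:balance}. Removing the effect of the noise at resolution $\varepsilon$ inflates the variance by $\exp(O(1/(\varepsilon^2h)))$. With a single window one also needs $\Delta h\lesssim\varepsilon$, which leads to $\varepsilon\asymp\delta(\log m)^{-1/3}$. Continuation in $z$ removes the effect of the drift too, at the price $\exp(O(\Delta h/\varepsilon))$. The drift within a window may then exceed the resolution by a factor of order $\log m$, and $\varepsilon\asymp\delta(\log m)^{-2/3}$ becomes possible.

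\section{Examples}
\label{sec:examples}

The test streams in \cite{hyr} are normal with a sinusoidal mean, or $\chi^2$ with sinusoidal degrees of freedom. For a fixed level $q$ and a suitable $B$, both belong to $\mathcal C_1(\Delta)$ with $\Delta$ proportional to the inverse of the period.

For an accurate tracker, take the additive update from Remark 3 of \cite{hyr}. Start at $a_1=0$, and let $a_{n+1}$ be $a_n+\lambda(q-\ind\{X_n\le a_n\})$ clipped to $[-B,B]$. Write $e_n=a_n-Q_n$. For small $\Delta$, (C1) and (C2) give $|Q_{n+1}-Q_n|\le B\Delta$ and $e_n(F_n(a_n)-q)\ge ce_n^2$. Hence
\[
Ee_{n+1}^2\le(1-c\lambda)Ee_n^2+C\lambda^2+C\Delta^2/\lambda.
\]
With $\lambda=\delta^2$ this yields $Ee_n^2\le C\delta^2$ for all $n$ on $\mathcal C^0_\alpha(\Delta)$. Corollary \ref{cor} therefore gives the exact order of the difficulty of evaluating this standard tracker.

\section{Closing remarks}

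The MSE of a quantile tracker can be estimated without ground truth, and we have found the exact rate for $0\le\alpha\le1$ and streams of polynomial length. For benchmarking, the results favour the probability scale. There the evaluator is essentially the time average of $D_2(a_n)$, and only a bound on the drift is needed. On the scale of the data, a polynomial rate must rest on some regularity of the density beyond (C2).

We have not optimized the constants in Theorem \ref{thm:upper} or tested the evaluator numerically. It needs an upper bound on the drift and a value of $\alpha$. Adapting to these quantities is open, and so is the exact rate for densities smoother than Lipschitz.

\clearpage

\appendix

\section{Proof of Theorem \ref{thm:upper}}
\label{app:upper}

We write $\|Z\|=(E|Z|^2)^{1/2}$. Suppose that, for some filtration, $Z_n$ is $\mathcal G_{n+l-1}$-measurable and $E(Z_n\mid\mathcal G_{n-1})=0$. Terms with the same residue modulo $l$ are then orthogonal, so
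\begin{equation}
\label{eq:dep}
\Big\|\sum_nZ_n\Big\|^2\le l\sum_n\|Z_n\|^2.
\end{equation}
We begin with a lemma on the statistic $D_2$, written $D_{n,2}$ at time $n$.

\begin{lemma}
\label{lem:quad}
Assume (C1) and $4b\le N$. Let $n$ range over a set of times of the same parity, all at most $N-4b$. Let $\mathcal G_n$ be generated by the seed, by $X_1,\ldots,X_n$ and by all samples of the other parity. If $x_n$ and $c_n$ are $\mathcal G_{n-1}$-measurable, $|c_n|\le1$ and $g_n=F_n(x_n)-q$, then
\[
\Big\|\frac1N\sum_nc_n\left(D_{n,2}(x_n)-g_n^2\right)\Big\|\le C\delta^2\left(m^{-2/5}+\delta^4\right)+\frac CN\Big(\sum_nEg_n^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
At time $n$ and threshold $x_n$, split $y_0=g+\xi$, $y'=g'+\xi'$ and $y''=g''+\xi''$ into the conditional mean given $\mathcal G_{n-1}$ and a noise. The three noises are conditionally independent, with variances at most $1$, $1/b$ and $1/b$. By (C1), $|g-g'|$ and $|g-g''|$ are at most $4b\Delta$. Expanding gives
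\[
D_2-g^2=-(g-g')(g-g'')+\xi(g'+g'')+\left[\xi'(g-g'')+\xi''(g-g')-\xi'\xi''\right]+\xi(\xi'+\xi'').
\]
Multiply by $c_n$ and sum. The first term contributes at most $16Nb^2\Delta^2$. The second gives a martingale with squared norm at most $C\sum_n(Eg_n^2+b^2\Delta^2)$. By \eqref{eq:dep} with $l=4b+1$, the bracket gives a squared norm of at most $CN(b^2\Delta^2+1/b)$.

In the last term we group by the later sample. Its sum is $\sum_sZ_s$, where
\[
Z_s=\frac1b\sum_{n:\ s-n\in\{2,4,\ldots,4b\}}c_n\xi_n\left(\ind\{X_s\le x_n\}-F_s(x_n)\right).
\]
The $Z_s$ are martingale differences. The sample $X_s$ is independent of $\mathcal G_{s-1}$. For each fixed value of $X_s$, the inner sum consists of at most $2b$ martingale differences bounded by one. Hence $EZ_s^2\le2/b$ and $\|\sum_sZ_s\|^2\le2N/b$.

Since $2\sqrt N\,b\Delta\le Nb^2\Delta^2+1$ and $b\le N$, the norm in the lemma is at most a constant times
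\[
b^2\Delta^2+(Nb)^{-1/2}+N^{-1}\Big(\sum_nEg_n^2\Big)^{1/2}.
\]
Inserting the value of $b$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We write $e^{O(L)}$ for a factor bounded by $Ce^{C'L}$, where $C'$ depends only on $\alpha$ and $B$, and not on $\gamma$. Finitely many such factors occur. Since $e^L=m^\gamma$ and $m\le\delta^{-3A}$, we can fix $\gamma$ so small that each of them satisfies
\begin{equation}
\label{eq:small}
e^{O(L)}\le C\min\left(m^{1/10},\,\delta^{-1/2}\right).
\end{equation}
For $m_0$ large, $L\ge1$ and $b\le h$, and the numbers $\delta$, $Lw$ and $\Delta h/w$ are as small as we need. Also $\delta^{3/2}\le C\rho$.

\medskip\noindent\emph{Step 1: the pilot.}
By (C1), (C2) and Hoeffding's inequality, $\Pr(|P_n-Q_n|>y)\le2\exp(-chy^2)$ for $w/2\le y\le2B$. The error never exceeds $2B$, so $E(P_n-Q_n)^4\le Cw^4$. Within a group, $P_n$ is constant and $Q_n$ varies by at most $B\Delta h\le w/2$. There are at most $2m$ groups. Thus the event $\Omega$ that $|P_n-Q_n|\le w$ for all $n$ satisfies
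\[
\Pr(\Omega^c)\le4m\exp(-cm^{2\gamma})\le Cm^{-4}.
\]
Put $w_1=w+\avg{(P-Q)^2}^{1/2}$. The final clipping ensures that $|\widehat M-M|\le w_1(2\sqrt M+w_1)$. By H\"older's inequality and \eqref{eq:small},
\[
E\left(|\widehat M-M|\,\ind_{\Omega^c}\right)\le Cm^{-1}w\left(\sqrt{EM}+w\right)\le C\rho\,\delta\sqrt{EM+\delta^2}.
\]
On $\Omega$ the clipping interval contains $M$, so $|\widehat M-M|\le|\widetilde M-M|$.

It remains to bound $E|\widetilde M-M|$ after each $P_n$ has been clipped to $[Q_n-w,Q_n+w]$, which changes nothing on $\Omega$. We make this replacement from now on. For $n>h$, $P_n$ is still a function of the past. Put $e_n=a_n-Q_n$. Each of the $5h$ boundary times has an error of at most $w(2|e_n|+w)$. By the Cauchy--Schwarz inequality, they contribute at most $Cw\sqrt{h/N}\sqrt{EM+w^2}$ together, which is within the claimed bound by \eqref{eq:small}.

In Steps 2 to 5 we fix an interior time $n$ and condition on the seed and on $X_1,\ldots,X_{n-1}$. Expectations and norms are conditional, and $a$, $P$ and $e=a-Q$ are fixed numbers.

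\medskip\noindent\emph{Step 2: the analytic family.}
For $|x-P|\le W$, let $u_j(x)=F_{n+j}(x)-q$ and $U(z,x)=\sum_jv_j(z)u_j(x)$, and put $f=f_n(Q)$. For $j\le4h$ these $x$ lie in $I_{n+j}$, and $|u_j(x)|\le Cw$. Let $R=2^{\alpha/2}$ if $\alpha>0$, and $R=\sqrt2$ if $\alpha=0$. By (C1), the coefficient of $z^k$ in $U$ is $O(\Delta h2^{-k})$ for $k\ge1$. Hence, for $|z|\le R$,
\begin{equation}
\label{eq:strip}
|U(z,x)-u_0(x)|\le C\Delta h,\qquad |\operatorname{Im}U(z,x)|\le CL\varepsilon.
\end{equation}
On the same disc,
\begin{equation}
\label{eq:linear}
|U(z,x)-U(z,P)-f\cdot(x-P)|\le Cw^{1+\alpha}.
\end{equation}
For $\alpha=0$ this follows from \eqref{eq:strip}. For $\alpha>0$, the weights sum to one, so the left side is $|\sum_jv_j(z)r_j|$ with $r_j=\int_P^x(f_{n+j}-f)$. By (C3), $|r_j|\le Cw^{1+\alpha}$ and $|r_j-r_{j'}|\le Cw(\Delta|j-j'|)^\alpha$. The coefficient of $z^k$ is therefore $O(w^{1+\alpha}2^{-k\alpha})$, which proves \eqref{eq:linear}.

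The $k$th difference in \eqref{eq:weights} has weights of Euclidean norm $(2^{k-1}/h)^{1/2}$. Thus
\begin{equation}
\label{eq:norm}
\sum_j|v_j(z)|^2\le C/h\qquad\text{for }|z|=1/2.
\end{equation}
For an entire function $\varphi$, Cauchy's formula gives
\begin{equation}
\label{eq:cauchy}
|\TT\varphi|\le2^{J+1}\max_{|z|=1/2}|\varphi(z)|,\qquad |\varphi(1)-\TT\varphi|\le CR^{-J}\max_{|z|=R}|\varphi(z)|.
\end{equation}
By Minkowski's inequality, the first bound also holds for random $\varphi$ with $\|\cdot\|$ in place of the modulus.

\medskip\noindent\emph{Step 3: the smoothed quantile.}
Define $\Lambda_p(z)$ as $\widehat\Lambda_p(z)$, with $\Psi(U(z,x))$ in place of $\widehat\Psi(z,x)$. Let $\psi(\zeta)=(2\pi)^{-1}\int\chi(t)e^{it\zeta}dt$. This function is entire. Integration by parts gives
\[
|\psi(\zeta)|\le C_s(1+|\zeta|)^{-s}\exp(|\operatorname{Im}\zeta|)\qquad\text{for every }s.
\]
Since $\chi=1$ near zero, $\int\psi=1$ and $\int\zeta\psi=\int\zeta^2\psi=0$ on the real line, and hence on every horizontal line. Moreover $\Psi(u)=\int_{u/\varepsilon}^{\infty}\psi$ along a horizontal ray.

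For a Lipschitz function $V$ on $[P-W,P+W]$, integration by parts gives
\begin{align}
\label{eq:parts}
\begin{split}
(-W)^p+\int p(x-P)^{p-1}\Psi(V)\,dx={}&\int(x-P)^p\,\psi(V/\varepsilon)\frac{V'}{\varepsilon}\,dx\\
&+(-W)^p\big(1-\Psi(V(P-W))\big)+W^p\,\Psi(V(P+W)).
\end{split}
\end{align}
We use this for two choices of $V$. In both, $|\operatorname{Im}V|\le CL\varepsilon$, and $\operatorname{Re}V$ is at most $-w$ at the left end and at least $w$ at the right end. This follows from $W=2B^2w$, $|u_0(P)|\le Bw$ and \eqref{eq:strip}. Since $w/\varepsilon\ge m^\gamma$ and $s$ is arbitrary, the boundary terms are $O(\delta^p/m)$. Extending the moments of $\psi$ to a whole line causes errors of the same size.

First take $V=u_0=U(1,\cdot)$. By (C2) and (C3), $x-Q=V(x)/f+O(|V(x)|^{1+\alpha})$. Substitute $\zeta=V/\varepsilon$. Up to the tail errors just mentioned, the signed measure $\psi(V/\varepsilon)V'dx/\varepsilon$ has mass one, and its first two moments about $Q$ are $O(\varepsilon^{1+\alpha})$ and $O(\varepsilon^{2+\alpha})$. Integrate the identity
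\[
-2(a-P)(x-P)+(x-P)^2=e^2-(a-P)^2-2e(x-Q)+(x-Q)^2
\]
against this measure. This gives
\begin{equation}
\label{eq:smooth}
\left|(a-P)^2-2(a-P)\Lambda_1(1)+\Lambda_2(1)-e^2\right|\le C(|e|+\varepsilon)\varepsilon^{1+\alpha}+C(|e|+w)\delta/m.
\end{equation}

Next take $V(x)=U(z,P)+f\cdot(x-P)$ with $|z|\le R$, and put $d(z)=-U(z,P)/f$. Now $x-P=d(z)+\varepsilon\zeta/f$, so \eqref{eq:parts} equals $d(z)^p+O(\delta^p/m)$. In the strip of \eqref{eq:strip} we have $|\Psi'|\le e^{O(L)}/\varepsilon$. By \eqref{eq:linear}, there is therefore a constant $C_0\ge3$, depending only on $\alpha$ and $B$, such that
\[
|\Lambda_p(z)-d(z)^p|\le C\exp(C_0L)\,\delta^{p+\alpha}+C\delta^p/m\qquad\text{for }|z|\le R.
\]
Choose $C_1=(C_0+3)/\log R$. Then $2^J=e^{O(L)}$, and \eqref{eq:cauchy} yields
\begin{equation}
\label{eq:extra}
\left|\TT\Lambda_p+d(1)^p-\TT(d^p)-\Lambda_p(1)\right|\le C\exp(-3L)\,\delta^{p+\alpha}+C\delta^p/m.
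\end{equation}

\medskip\noindent\emph{Step 4: moments of the statistics.}
Let $|z|=1/2$ and $\omega=\pm t/\varepsilon$ with $0\le t\le1$. By independence, $E\Pi(\omega)=\prod_j(1+i\omega v_ju_j)$. By \eqref{eq:balance} and \eqref{eq:norm}, $\sum_j|\omega v_ju_j|^2\le Ct^2Lw^2$, which is small. Taking logarithms and using \eqref{eq:strip},
\begin{equation}
\label{eq:mean}
\left|E\Pi(\omega)-\exp(i\omega U)\right|\le e^{O(L)}t^2\delta^2.
\end{equation}
Further, $E|1+i\omega v_jy_j|^2\le1-2\omega u_j\operatorname{Im}v_j+\omega^2|v_j|^2$, so
\[
E|\Pi(\omega)|^2\le\exp\Big(-2\omega\operatorname{Im}U+\omega^2\sum_j|v_j|^2\Big)\le\exp(CLt)\le1+te^{O(L)}.
\]
Since $|U|\le Cw$, \eqref{eq:strip} and \eqref{eq:mean} also give $|E\Pi(\omega)-1|\le te^{O(L)}$. Hence $\|\Pi(\omega)-1\|\le\sqrt t\,e^{O(L)}$, which is integrable against $dt/t$. Integrating over $t$ and $x$ and applying \eqref{eq:cauchy}, we obtain
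\begin{equation}
\label{eq:mom1}
|E\TT\widehat\Lambda_p-\TT\Lambda_p|\le e^{O(L)}\delta^{p+2},\qquad\|\TT\widehat\Lambda_p\|\le e^{O(L)}\delta^p.
\end{equation}

Write $U_P=U(\cdot,P)$. On $|z|=1/2$ we have $E\widehat U_1=U_P$ and $E\widehat U_2=U_P^2+O(w^2/h)$. Hoeffding's inequality gives $E|\widehat U_1|^4\le Cw^4$, and $|\widehat U_2-\widehat U_1^2|\le C/h$. Therefore
\begin{equation}
\label{eq:mom2}
|E\TT\widehat U_p-\TT(U_P^p)|\le e^{O(L)}\delta^{p+2},\qquad\|\TT\widehat U_p\|\le e^{O(L)}\delta^p.
\end{equation}

The estimate $\hat f$ has mean $f+O(w^\alpha)$ and variance at most $C/(wh)\le Cw$. As $f\in[1/B,B]$ lies well inside the clipping range, $S^p=f^{-p}-pf^{-p-1}(\hat f-f)+O((\hat f-f)^2)$. Using $\alpha\le1$, we get
\begin{equation}
\label{eq:mom3}
ES^p=f^{-p}+O(w^\alpha).
\end{equation}

\medskip\noindent\emph{Step 5: the bias.}
Let $Y_p^\circ$ be \eqref{eq:Y} with $D_p(P)$ replaced by $u_0(P)^p=U_P(1)^p$. The statistic $S$ uses odd offsets and $\widehat U_p$ uses even offsets, so they are independent. By \eqref{eq:cauchy}, $|U_P(1)^p-\TT(U_P^p)|\le CR^{-J}w^p$. The error in \eqref{eq:mom3} thus contributes at most $CR^{-J}w^{p+\alpha}\le C\exp(-3L)\delta^{p+\alpha}$ to $EY_p^\circ$. Combining \eqref{eq:extra} and \eqref{eq:mom1} to \eqref{eq:mom3},
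\[
|EY_p^\circ-\Lambda_p(1)|\le C\delta^p\left(\exp(-3L)\delta^\alpha+1/m+e^{O(L)}\delta^2\right),\qquad\|Y_p^\circ\|\le e^{O(L)}\delta^p.
\]
Put $\ell=(a-P)^2-2(a-P)Y_1^\circ+Y_2^\circ$. We have $|a-P|\le\exp(L)(|e|+\delta)$, $\varepsilon^{1+\alpha}\le C\rho\delta$ and $\exp(-2L)\delta^\alpha\le C\rho$. With \eqref{eq:small} and \eqref{eq:smooth}, this gives
\begin{equation}
\label{eq:local}
|E\ell-e^2|\le C\rho\,\delta(|e|+\delta),\qquad\|\ell-E\ell\|\le e^{O(L)}\delta(|e|+\delta).
\end{equation}

\medskip\noindent\emph{Step 6: summation over time.}
Expectations are unconditional again. The conditional biases in \eqref{eq:local} contribute at most $C\rho\delta\sqrt{EM+\delta^2}$. Each $\ell_n$ depends only on the seed and on the samples up to time $n+2h$. By \eqref{eq:dep}, the centred terms contribute at most
\[
e^{O(L)}\sqrt{h/N}\,\delta\sqrt{EM+\delta^2}\le Cm^{-2/5}\delta\sqrt{EM+\delta^2}.
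\]

It remains to pass from $Y_p^\circ$ to $Y_p$. Treat even and odd $n$ separately, with the filtration of Lemma \ref{lem:quad}. Then $a_n$, $P_n$ and $S_n$ are $\mathcal G_{n-1}$-measurable, and $S_n\le2B$. The terms $(a_n-P_n)S_n(\ind\{X_n\le P_n\}-F_n(P_n))$ are martingale differences, so they contribute at most $CN^{-1/2}\sqrt{EM+w^2}$. For $p=2$, apply the lemma with $x_n=P_n$ and $c_n=S_n^2/(2B)^2$. This contributes at most $C\delta^2(m^{-2/5}+\delta^4)+CwN^{-1/2}$. Since $N^{-1/2}=\delta m^{-1/2}$, both are within the claimed bound by \eqref{eq:small}.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We first describe the streams. Let $q_0=\min(q,1-q)/2$, and let $G$ be a function on $[-q_0,q_0]$ with $G(0)=0$ and $1/2\le G'\le3/2$. For $|\theta|\le q_0/2$, let $F^\theta$ consist of three parts: the image of Lebesgue measure on $[-q_0,q_0]$ under $G$, an atom of mass $q-q_0-\theta$ at $-2$, and an atom of mass $1-q-q_0+\theta$ at $2$. Its $q$-quantile is $G(\theta)$, and $\sup_x|F^\theta(x)-F^{\theta'}(x)|=|\theta-\theta'|$. Moreover,
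\begin{equation}
\label{eq:lr}
\frac{dF^{\theta+\theta'}}{dF^\theta}=1+\theta's_\theta,\qquad\int s_\theta\,dF^\theta=0,\qquad|s_\theta|\le\sigma:=2/q_0,
\end{equation}
where $s_\theta$ does not depend on $\theta'$.

We use $G(u)=u$ and $G(u)=u+\kappa\sin(\pi u/\varepsilon)$, where $\kappa=\varepsilon^{1+\alpha}/100$ and $\varepsilon\le1$ is chosen anew below. In the second case,
\[
|G'(u)-G'(u')|\le\frac{\pi\varepsilon^\alpha}{100}\min\left(2,\frac{\pi|u-u'|}{\varepsilon}\right)\le\frac{|u-u'|^\alpha}{10}.
\]
The density of the continuous part does not depend on $\theta$. In both cases the stream $F_n=F^{\theta_n}$ therefore belongs to $\mathcal C^0_\alpha(\Delta)$, provided that $|\theta_n|\le q_0/2$, $|\theta_1|\le\Delta/2$ and $|\theta_{n+1}-\theta_n|\le\Delta$.

Next we define a \emph{bump process} with period $T\ge1$ and height $\tau\le T\Delta/32$. At the $j$th time $n$ of the $i$th period, put
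\[
\zeta_n=\xi_i\beta_n,\qquad\beta_n=\min\{\tau,\ j\Delta/4,\ (T+1-j)\Delta/4\},
\]
where the $\xi_i$ are independent uniform signs. The process moves by at most $\Delta/2$ per step. In a complete period, at least three quarters of the times have $\beta_n=\tau$.

Suppose that $\theta$ is the sum of $\zeta$ and an independent process. Let $\mu_i$ be the conditional mean of $\xi_i$ given the samples, the seed, the other signs and the independent process. Let $p_+$ and $p_-$ be the two conditional densities of the samples in period $i$. By \eqref{eq:lr} and subadditivity of the squared Hellinger distance,
\begin{equation}
\label{eq:post}
E\mu_i^2=E\,\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le E\int\left(\sqrt{p_+}-\sqrt{p_-}\right)^2\le4\sigma^2T\tau^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The evaluator knows $\avg{a^2}$, so estimating $M$ is the same as estimating
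\[
Z=M-\avg{a^2}=\avg{Q^2-2aQ}.
\]
We bound the risk from below under priors on $\theta$. All of them satisfy $E\theta_n^2\le\delta^2$. Since the tracker is $r$-accurate, this implies
\begin{equation}
\label{eq:asize}
\left(E\avg{a^2}\right)^{1/2}\le(r+2)\delta.
\end{equation}
Below, $c_1,\ldots,c_4$ are small constants depending on $q$ and $r$. They are chosen in this order, and $\Delta_0$ and $m_0$ are chosen last.

\medskip\noindent\emph{Part 1: $\mathcal R\ge c\delta^2(m^{-2/5}+\delta^4)$.}
Take $G(u)=u$. We compare $\theta\equiv0$ with the bump process $\theta=\zeta$, where $T=\lceil c_1\delta^{-2}m^{-1/5}\rceil$ and $\tau=T\Delta/32$. Note that $\tau^2\ge c\delta^2(m^{-2/5}+\delta^4)$.

If $T=1$, the samples have the same law in both cases. Let $T\ge2$ and $\sigma_0^2=\int s_0^2\,dF^0$. By \eqref{eq:lr}, the second moment of the likelihood ratio is
\[
\prod_{\text{periods}}\frac12\Big(\prod_n(1+\sigma_0^2\beta_n^2)+\prod_n(1-\sigma_0^2\beta_n^2)\Big)\le\cosh(\sigma^2T\tau^2)^{2N/T}\le\exp(\sigma^4NT\tau^4).
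\]
Here $NT\tau^4\le NT^5\Delta^4\le(2c_1)^5$. For small $c_1$, the total variation distance between the two laws is thus at most $1/4$.

If $\theta\equiv0$, then $Z=0$. If $\theta=\zeta$, then $Z\ge\tau^2/2-2|\avg{a\zeta}|$. Write $N\avg{a\zeta}=\sum_i\xi_iA_i$, where $A_i$ is the sum of $a_n\beta_n$ over period $i$. Given the samples and the seed, the $A_i$ are fixed, and the signs are independent with means $\mu_i$. Split $\xi_i=\mu_i+(\xi_i-\mu_i)$ and use \eqref{eq:post}, \eqref{eq:asize} and the Cauchy--Schwarz inequality. This gives
\[
E|\avg{a\zeta}|\le C\delta\tau\left(\tau\sqrt T+\sqrt{T/N}\right)\le C\tau^2\left(m^{-1/10}+\delta\right).
\]
So $Z\ge\tau^2/4$ with probability at least $3/4$. Consider the test that compares an estimate of $Z$ with $\tau^2/8$. Its two error probabilities sum to at least $3/4$. Under one of the two priors, the estimate is therefore off by at least $\tau^2/8$ with probability at least $1/4$. This proves Part 1.

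\medskip\noindent\emph{Part 2: $\mathcal R\ge c\delta^2\rho_2$, where $\rho_2=\delta^\alpha(\log m)^{-2(1+\alpha)/3}$.}
By Part 1 we may assume that $\rho_2\ge m^{-2/5}$. Take the oscillating $G$, and put
\[
\nu=\lceil\log m\rceil,\qquad T=\lfloor c_2\delta^{-2}\rfloor,\qquad\varepsilon=c_4\delta\nu^{-2/3},\qquad H=\lceil\varepsilon\nu/(c_3\Delta)\rceil.
\]
For small $c_4$ there is $\tau\in[T\Delta/64,\,T\Delta/32]$ with $\tau\ge\varepsilon$ and $\sin(\pi\tau/\varepsilon)=1$. Let $\zeta$ be the bump process with these $T$ and $\tau$. Then $\tau\asymp c_2\delta$ and $\kappa\tau\ge c\delta^2\rho_2$.

Cut the stream into blocks of length $H$. At the $j$th time $n$ of a complete block, let
\[
\phi_n=\min\left\{1,\ \frac{(j-1)\Delta}{2\varepsilon\nu},\ \frac{(H-j)\Delta}{2\varepsilon\nu}\right\},
\]
and let $\phi_n=0$ in an incomplete last block. The fraction of times with $\phi_n<1$ is at most $5c_3$. For each block, independently, draw an integer $k$ from the law of $\mathrm{Bin}(2\nu,1/2)-\nu$. Under the prior ``$+$'' condition every $k$ to be even, and under the prior ``$-$'' condition every $k$ to be odd. Set
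\[
\theta_n=\varepsilon k\phi_n+\zeta_n.
\]
Each summand moves by at most $\Delta/2$ per step. Also $|\theta_n|\le\theta_{\max}:=\varepsilon\nu+\tau$, which is at most $q_0/2$ because $\log m\le1/\Delta$. Thus the streams are in $\mathcal C^0_\alpha(\Delta)$.

The difference between the two laws of $k$ is a multiple of the finite difference of order $2\nu$. It annihilates all polynomials of degree less than $2\nu$. In particular,
\[
E_+\theta_n^2=E_-\theta_n^2\le\varepsilon^2\nu/2+\tau^2\le\delta^2.
\]

\emph{The priors cannot be told apart.} Let $g$ be either $1$ or $\theta_n/\theta_{\max}$ for a fixed $n$. We claim that every function $V$ of the samples and the seed satisfies
\begin{equation}
\label{eq:transfer}
|E_+gV-E_-gV|\le Cm^{-4}\left(E_+V^2+E_-V^2\right)^{1/2}.
\end{equation}
Condition on $\zeta$ and consider one block. Relative to the law with $k=0$, its samples have the density
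\[
\prod_j\left(1+\varepsilon k\phi_js_{\zeta_j}(X_j)\right)=\sum_{\mathcal S}(\varepsilon k)^{|\mathcal S|}\prod_{j\in\mathcal S}\phi_js_{\zeta_j}(X_j),
\]
where $\mathcal S$ runs over the subsets of the block. The products on the right are orthogonal, with norms at most $\sigma^{|\mathcal S|}$. Multiply by $g$ if the block contains $n$, and integrate against the difference of the two laws of $k$. Since $g$ is affine in $k$ and $|g|\le1$, all terms with $|\mathcal S|\le2\nu-2$ vanish. The squared norm of the result is at most
\[
4\sum_{l\ge2\nu-1}\frac{(\sigma^2H\varepsilon^2\nu^2)^l}{l!}\le8\exp(-20\nu).
\]
The last step uses $l!\ge(l/e)^l$ and $\sigma^2H\varepsilon^2\nu^2\le2\sigma^2c_4^3\nu/c_3\le\exp(-21)\nu$, which holds for small $c_4$.

There are at most $Cm$ blocks. Changing the prior one block at a time, and then averaging over $\zeta$, shows that the signed measure $V\mapsto E_+gV-E_-gV$ has total variation at most $Cm^{-9}$. Its absolute value is dominated by the sum of the two laws of the samples and the seed. The Cauchy--Schwarz inequality now gives \eqref{eq:transfer}.

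\emph{The priors give different errors.} With $\lambda_n=\sin(\pi\theta_n/\varepsilon)$ we have $Q_n=\theta_n+\kappa\lambda_n$, so
\begin{equation}
\label{eq:Z}
Z=\avg{\theta^2}-2\avg{a\theta}+\kappa^2\avg{\lambda^2}+2\kappa\avg{\lambda(\theta-a)}.
\end{equation}
For $n$ in period $i$, let $\lambda_n'=\xi_i\sin(\pi\beta_n/\varepsilon)$. Whenever $\phi_n=1$, we have $\lambda_n=\pm\lambda_n'$ under the prior $\pm$. Under either prior,
\[
E\lambda_n'(\theta_n-a_n)=\sin(\pi\beta_n/\varepsilon)\left(\beta_n-E\mu_ia_n\right).
\]
Over a complete period, the mean of $\beta_n\sin(\pi\beta_n/\varepsilon)$ is at least $3\tau/4-\tau/4$. Over the whole stream it is thus at least $\tau/3$. By \eqref{eq:post} and \eqref{eq:asize}, the time average of $|E\mu_ia_n|$ is at most $2\sigma(r+2)\sqrt{c_2}\,\tau$. We choose $c_2$ so that this is at most $\tau/12$. Replacing $\lambda_n$ by $\pm\lambda_n'$ at the times with $\phi_n<1$ changes $E\avg{\lambda(\theta-a)}$ by at most $2\sqrt{5c_3}\,(r+3)\delta$. We choose $c_3$ so that this too is at most $\tau/12$. Therefore
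\[
E_+\avg{\lambda(\theta-a)}\ge\tau/6,\qquad E_-\avg{\lambda(\theta-a)}\le-\tau/6.
\]
The first term in \eqref{eq:Z} has the same mean under both priors. By \eqref{eq:transfer} and $\theta_{\max}\le\delta\nu$, the means of the second term differ by at most $Cm^{-4}\delta^2\nu$. The third term lies between $0$ and $\kappa^2\le\kappa\tau/100$. Since $\kappa\tau\ge c\delta^2m^{-2/5}$, we obtain
\[
E_+Z-E_-Z\ge\kappa\tau/2.
\]

Finally, let $\widehat Z$ be any estimate of $Z$. As $|Q_n|\le2\delta\nu$, we have $|Z|\le4\delta^2\nu^2+4\delta\nu\avg{a^2}^{1/2}$. Clipping $\widehat Z$ to this observable range does not increase its error. After clipping, \eqref{eq:asize} and \eqref{eq:transfer} give $|E_+\widehat Z-E_-\widehat Z|\le Cm^{-4}\delta^2\nu^2\le\kappa\tau/4$. Hence
\[
E_+|\widehat Z-Z|+E_-|\widehat Z-Z|\ge\kappa\tau/4\ge c\delta^2\rho_2.
\]
Together with Part 1, this proves the theorem.
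\end{proof}

\section{Proof of Theorem \ref{thm:rank}}
\label{app:rank}

\begin{proof}
For $n\le N-4b$, estimate $(F_n(a_n)-q)^2$ by $D_{n,2}(a_n)$. For the last $4b$ times, use $(\widehat F(a_n)-q)^2$, where $\widehat F$ is the empirical distribution function of the last $\lceil\delta^{-2}\rceil$ samples. Let $\widehat M^*$ be the average of these $N$ numbers.

Apply Lemma \ref{lem:quad} to each parity, with $x_n=a_n$ and $c_n=1$. The times $n\le N-4b$ contribute at most
\[
C\delta^2\left(m^{-2/5}+\delta^4\right)+C\delta m^{-1/2}\sqrt{EM^*}.
\]
Symmetrization and Doob's maximal inequality give $E\sup_x|\widehat F(x)-E\widehat F(x)|^2\le C\delta^2$; this needs only independence. Since $b\le2\delta^{-2}$, (C1) then gives $E\sup_x|\widehat F(x)-F_n(x)|^2\le C\delta^2$ for each of the last $4b$ times. By the Cauchy--Schwarz inequality, these times contribute at most $C\delta\sqrt{b/N}\sqrt{EM^*}+C\delta^2b/N$. As $b/N\le2/m$, the upper bound follows.

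For the lower bound, take the tracker $a_n\equiv0$ and the streams in Part 1 of Appendix \ref{app:lower}. On these streams $M^*=M=\avg{\theta^2}\le\delta^2$. Part 1 uses the accuracy of the tracker only through \eqref{eq:asize}, which is trivial here, and it uses no upper bound on $m$. It shows that every evaluator has an expected error of at least $c\delta^2(m^{-2/5}+\delta^4)$ on one of these streams.
\end{proof}

\end{document}
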